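# The Price of Pulling Only the Disputed Arms in Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure-exploration algorithms for graph bandits usually pull only arms whose status is still in doubt. In structured bandits this can be wasteful, since another arm may be more informative. We determine the cost of the restriction. Under Laplacian regularization there is none: on every weighted graph, a fractional allocation that meets given thresholds on the effective numbers of plays is the cheapest one if and only if no pulled arm exceeds its threshold. Consequently D-optimal and G-optimal designs coincide and are nested in the budget. With unit pulls, sampling the least-known arm costs at most $1+37/\sqrt k$ times the optimum for a threshold raised by $k\ge4$, whatever the number $K$ of arms. Pulling disputed arms in an arbitrary order loses a worst-case factor between $\Omega(\log K)$ and $O(\log^2K)$. The other graph models behave differently. Under graph feedback the price is exactly the local independence number, and for the normalized Laplacian it is exactly the ratio of the largest degree to the smallest.

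## 1 Introduction

In best-arm identification, a learner samples arms until it can name the one with the largest mean. When the arms are related, the best arm to sample need not be a contender. In linear bandits, a clearly suboptimal arm can separate two contenders much faster than they can themselves [17]. Near-optimal methods therefore solve an experimental-design problem over all arms [2, 5].

Graph-bandit algorithms are simpler. SpectralEliminator [19] and GRUB [18] pull surviving arms. Iyadomi, Xu, Zhao and Chang [7] pull one of the two arms on which their Thompson samples disagree. They use this one rule for Laplacian smoothness, graph feedback and general kernels. In each model, their analysis rests on the assertion that an arm is no longer pulled once its effective count reaches a threshold.

We ask how much such a rule loses against a planner who knows the thresholds in advance and may pull any arm. The three models give different answers. Section A reviews related work.

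**Our Contributions.**

1. **Graph-smooth bandits (Section 3.1).** For fractional allocations the loss is zero, for every graph, regularization parameter and threshold vector.
2. **Sequential pull rules (Section 3.2).** With unit pulls, every order is within $O(\log^2K)$ of the planner, and some order loses $\Omega(\log K)$. Pulling the least-known arm first is nearly optimal, with no dependence on $K$.
3. **Graph feedback (Section 3.3).** We compute the loss on every graph. It can be $K-1$, and the $O(\log K)$ loss asserted in Theorem 12 of [7] does not hold.
4. **General PSD kernels (Section 3.4).** Diagonally dominant kernels lose nothing. The normalized Laplacian loses exactly the degree ratio.

Section 4 gives consequences for best-arm identification. The proofs are in Appendices B–F.

## 2 Preliminaries

The arms $[K]$, $K\ge2$, are the vertices of a connected weighted graph $G$ with weights $A_{vw}$ and Laplacian $L_G$. A disconnected graph can be treated one component at a time. Write $\|x\|_G^2=x^\top L_Gx$. Fix $\rho>0$ and put $L=\rho L_G$.

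**Effective counts.** An *allocation* is a vector $t\in\mathbb R_+^K$ of pull counts, with cost $|t|=\sum_it_i$. Let $V_t=\operatorname{diag}(t)+L$. The effective number of plays $t_{\mathrm{eff},i}$ of [7, 18] is

$$c_i(t)=\min\{x^\top V_tx:\ x_i=1\}. \tag{1}$$

This function is concave and nondecreasing, with $c_i(0)=0$ and $c_i(t+ye_i)=c_i(t)+y$.

For $t\ne0$, put $\Gamma_t=V_t^{-1}$ and $g_i(t)=(\Gamma_t)_{ii}=1/c_i(t)$. The unique minimizer in (1) is $x^i=\Gamma_te_i/g_i(t)$. Its entries lie in $[0,1]$, because clipping to $[0,1]$ does not increase the objective. Hence

$$0\le(\Gamma_t)_{vi}\le g_i(t),\qquad c_i(t+s)\le c_i(t)+|s|. \tag{2}$$

The function $F(t)=\log\det V_t$ is strictly concave, and

$$\partial_iF=g_i,\qquad \partial_vg_i=-(\Gamma_t)_{vi}^2,\qquad \partial_vc_i=(x^i_v)^2. \tag{3}$$

**Thresholds.** Let $d\in\mathbb R_+^K$. An allocation $t$ is *feasible* for $d$ if $c_i(t)\ge d_i$ for all $i$. The planner pays

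$$H(d)=H_\rho(d)=\min\{|s|:\ s\text{ is feasible for }d\}.$$

The properties above give $H(d)\ge\max_id_i$ and $H(d+y\mathbf 1)\le H(d)+Ky$. They also give $H(\theta d)\le\theta H(d)$ for $\theta\in[0,1]$, and $H_{\beta\rho}(\beta d)=\beta H_\rho(d)$ for $\beta>0$.

**Pulling only disputed arms.** An allocation $t$ is *frugal* for $d$ if $c_i(t)\le d_i$ whenever $t_i>0$. The *price* of a model is the least $P$ such that $|t|\le P\,H(d)$ for all $d$ and all $t$ frugal for $d$.

A *$d$-run* is a sequence of unit pulls, starting from no data, such that right after each pull the pulled arm $i$ has $c_i\le d_i$. Later pulls of other arms may push $c_i$ higher. Any algorithm that never pulls arm $i$ once $c_i\ge d_i$ produces a $(d+\mathbf 1)$-run. Our results on runs are deterministic and use none of the probabilistic claims of [7].

## 3 Main Results

### 3.1 Graph-Smooth Bandits

The main tool is a comparison principle. The allocation $b$ stands for data collected earlier and may be zero.

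**Theorem 1 (Comparison).** *If $c_i(b+t)\le c_i(b+s)$ for every arm with $t_i>0$, then $|t|\le|s|$.*

Thus no cheaper allocation can serve the arms that $t$ pulls as well as $t$ does.

**Theorem 2 (Optimal allocations).** *Let $d\ne0$, and let $S\subseteq[K]$ be nonempty.*

*(i) Exactly one allocation $t^d$ is both feasible and frugal for $d$. It is the unique feasible allocation of cost $H(d)$. The price is $1$.*

*(ii) The allocation $t^{y\mathbf 1_S}$ is coordinatewise nondecreasing in $y>0$.*

*(iii) Among allocations of cost $T>0$ supported on $S$, take the maximizer of $\log\det V_t$. It is the unique minimizer of $\max_{i\in S}g_i(t)$ among all allocations of cost $T$.*

Part (iii) is a Kiefer–Wolfowitz theorem [8] in which the competing designs may also use arms outside $S$. By (ii), no pull in an optimal design is wasted when the budget grows.

### 3.2 Sequential Pull Rules

The next theorem allows an adversary to choose which disputed arm is pulled.

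**Theorem 3 (Arbitrary order).** *Every $d$-run of length $T$ satisfies*

*(i) $T\le(1+1/\eta)^2\,H((1+\eta)d)$ for every $\eta>0$, and*

*(ii) $T\le13\log_2^2(2K)\,H(d)$.*

*(iii) Conversely, for infinitely many $K$ there is a $d$-run on a weighted tree with $T\ge\frac1{32}\log_2(K)\,H(d)>0$.*

Since $H_\rho((1+\eta)d)=(1+\eta)H_{\rho/(1+\eta)}(d)$, part (i) loses only a constant factor against a planner with slightly weaker regularization. Choosing the order well brings the factor close to one.

**Theorem 4 (Least-known arm first).** *Fix a nonempty set $S$ and a level $y>0$. Repeatedly pull an arm in $\arg\min_{i\in S}c_i$, breaking ties arbitrarily, until $\min_{i\in S}c_i\ge y$. For every $k\ge4$, the number $N$ of pulls satisfies*

$$H(y\mathbf 1_S)\ \le\ N\ \le\ \Big(1+\frac{37}{\sqrt k}\Big)H\big((y+k)\mathbf 1_S\big).$$

There is no rounding term proportional to $K$, so the bound remains useful when most arms are never pulled.

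### 3.3 Graph Feedback

Here a pull of $a$ reveals every arm in its closed neighborhood $N_G^+(a)$. The count (1) is replaced by $N_i(t)=\sum_{a\in N_G^+(i)}t_a$. Let $a^\star$ be the best arm and $\Delta_i$ the gap of arm $i$. For $d_{a^\star}=0$ and $d_i=\Delta_i^{-2}$ otherwise, $H(d)$ is the covering LP $H_{\mathrm{GF}}$ of [7].

**Theorem 5 (Price under graph feedback).** *The price equals the local independence number $\alpha_{\mathrm{loc}}(G)$, the largest size of an independent set contained in one closed neighborhood.*

On a star this is $K-1$. A linear loss also occurs for the Thompson-sampling algorithm itself.

**Proposition 6.** *Run Algorithm 2 of [7] with $\delta=q=0.1$ on a star with $K\ge22$ vertices, with its initial pull at the center. There is a unit-variance Gaussian instance with $H_{\mathrm{GF}}=100$ on which the probability of returning the best arm within $(K-2)/20$ pulls is below $0.9$.*

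Theorem 12 of [7] would give a bound polylogarithmic in $K$ here. The proposition concerns Algorithm 2 as stated. The variant in the experiments of [7] may pull a common neighbor of the disputed pair.

### 3.4 General PSD Graph Kernels

Now replace $L_G$ in (1) by an irreducible positive semidefinite matrix $K_G$.

**Theorem 7 (Price of a kernel).**

*(i) If $K_G$ is diagonally dominant, with any signs off the diagonal, the price is $1$.*

*(ii) If $K_G$ has nonpositive off-diagonal entries and $K_Gh=0$ for a positive vector $h$, the price is $\max_ih_i^2/\min_ih_i^2$. For the normalized Laplacian this is $\deg_{\max}/\deg_{\min}$.*

The normalized Laplacian is recommended in [7] for graphs with very uneven degrees. These are exactly the graphs on which its price is large.

Theorem 2(iii) also needs structure in the kernel, even when $S=[K]$. Take

$$(\rho K_G)^{-1}=\begin{pmatrix}10&5&8\\5&10&8\\8&8&9\end{pmatrix}\succ0 .$$

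For small $T$, the determinant is maximized at $(T/2,T/2,0)$, where $g_1=g_2>g_3$. There $\max_ig_i=10-62.5T+O(T^2)$. The allocation $(0,0,T)$ does better, with $\max_ig_i=10-64T+O(T^2)$.

## 4 Consequences for Best-Arm Identification

We return to the Laplacian. Assume independent $1$-sub-Gaussian noise, a unique best arm, gaps at most $1$, and a mean vector with $\|\mu\|_G\le\varepsilon$.

**Elimination without a design solver.** Start with $S_1=[K]$. While $|S_r|>1$, run phase $r$ on fresh data:

1. Set $\beta_r=2\log(4Kr^2/\delta)$ and $\rho=\beta_r/\varepsilon^2$.
2. Run the rule of Theorem 4 on $S_r$ with $y=4^{r+1}\beta_r$.
3. Compute $\widehat\mu=\Gamma_tR$, where $R_i$ is the sum of the rewards of arm $i$. Let $S_{r+1}=\{i\in S_r:\widehat\mu_i\ge\max_{j\in S_r}\widehat\mu_j-2^{1-r}\}$.

**Corollary 8.** *Let $B_r=\{i:\Delta_i\le2^{3-r}\}$. With probability at least $1-\delta$, only $a^\star$ remains after at most*

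$$\sum_{r\ge1:\,|B_r|>1}\big(1+27\beta_r^{-1/4}\big)\,\beta_r\,H_{\varepsilon^{-2}}\Big(\big(4^{r+1}+2\beta_r^{-1/2}\big)\mathbf 1_{B_r}\Big)$$

*pulls. For fixed $r$ and $S_r$, the length of phase $r$ divided by the cost of the optimal design for that phase tends to $1$ as $\delta\to0$.*

**Top-two allocations.** The method extends from confidence widths to likelihood ratios. For $i\ne a^\star$ define

$$I_i(t)=\min\Big\{\tfrac12\sum_vt_vx_v^2:\ x_i-x_{a^\star}\ge\Delta_i,\ \|x\|_G\le\varepsilon\Big\},\qquad I(t)=\min_{i\ne a^\star}I_i(t),$$

with $\min\varnothing=\infty$. For unit-variance Gaussian rewards, $I_i(t)$ is the KL divergence to the nearest smooth perturbation $\mu+x$ in which $i$ catches up with $a^\star$. The quantity in [9] constrains $\mu+x$ instead of $x$. It lies between the values of $I$ at radii $\varepsilon\pm\|\mu\|_G$.

**Proposition 9.** *Suppose $t\ne0$ gives $a^\star$ a share $\beta\in(0,1)$ of its pulls, and every other pulled arm has $I_i(t)=I(t)$. Then $I(t)\ge\min(\beta,1-\beta)\,I(s)$ whenever $|s|=|t|$.*

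At $\beta=1/2$ this is the factor two that Russo [16] proved for unstructured bandits.

## 5 Conclusion

Pulling only disputed arms is free for the combinatorial Laplacian. It can cost a factor $K-1$ under graph feedback or degree normalization. The prices for allocations are exact, but one gap remains for runs. We do not know whether the worst-case loss in Theorem 3 is of order $\log K$, of order $\log^2K$, or in between.

## A Related Work

**Graph bandits.** SpectralEliminator [19] uses the pull rule of Theorem 4 within phases, and the algorithm of Section 4 follows its pattern. Its analysis uses an effective dimension. The analyses in [7, 18] use an influence factor derived from resistance distance. These bounds do not compare the pull rule with the optimal design. Kocák and Garivier [9] attain asymptotic optimality by repeatedly solving a max–min problem over all arms.

**Optimal design.** Without regularization, and with $S$ the whole design space, the D–G equivalence is due to Kiefer and Wolfowitz [8]. Convergence of the greedy rule in that setting is due to Wynn [15]. Li and Del Castillo [12] state a D–G equivalence over the whole design space for Laplacian-regularized regression with general features. The example in Section 3.4 shows that a positive definite regularizer alone does not give such an equivalence, and we do not rely on theirs. Theorems 1 and 2 also treat arbitrary target sets and unequal thresholds.

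**Sensor selection.** Submodularity gives logarithmic factors in the number of observations, for the maximum variance [11] and for the average variance of a Gaussian free field [13]. These guarantees are against the best discrete selection. Theorem 4 has a factor near one against the fractional optimum, at the cost of an additive change in the threshold. Hübotter et al. [6] observe in experiments that their rule samples outside the target region for a Gaussian kernel but not for a Laplace kernel.

**Ideas from elsewhere.** Theorem 1 is a nonlinear analogue of the positivity-of-mass principle in potential theory. The equalizing weights in its proof can also be obtained from the fact that entrywise squares of Green matrices are again Green matrices [3, 4]. We give a direct argument that also covers signed kernels and Proposition 9. Under graph feedback with equal thresholds, the feasible frugal allocations are the public-goods equilibria of [1], which include maximal independent sets. The upper bound in Theorem 5 uses an inequality from [14].

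## B Proofs for the Graph-Smooth Model

Call $f$ *subharmonic at $v$* if $(Lf)(v)\le0$. This says that $f(v)$ is at most the weighted mean of $f$ over the neighbors of $v$. For functions $(f_i)_{i\in S}$ and a probability vector $\lambda$ on $S$, write $f_\lambda=\sum_i\lambda_if_i$.

**Lemma 10.** *(i) A function that is subharmonic outside a nonempty set $B$ attains its maximum in $B$.*

*(ii) Suppose every $f_\lambda$ attains its maximum over $[K]$ at some point of $\operatorname{supp}\lambda$. Then, for some $\lambda$, every point of $S$ maximizes $f_\lambda$.*

**Proof:** (i) If $v\notin B$ is a maximizer, so are all its neighbors. Follow a path from $v$ to $B$.

(ii) The Knaster–Kuratowski–Mazurkiewicz lemma [10] concerns closed subsets $(C_i)_{i\in S}$ of the simplex on $S$. They have a common point if each $\lambda$ lies in $C_i$ for some $i\in\operatorname{supp}\lambda$. Apply this to $C_i=\{\lambda:f_\lambda(i)=\max f_\lambda\}$. □

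Let $x=x^i$ be the minimizer in (1) at $t\ne0$, and put $f_i(v)=x_v^2$. For $v\ne i$, stationarity gives $(Lx)_v=-t_vx_v$. Therefore

$$(Lf_i)(v)=2x_v(Lx)_v-\rho\sum_wA_{vw}(x_v-x_w)^2\ \le\ -2t_vf_i(v)\qquad(v\ne i). \tag{4}$$

In particular, $f_i$ is subharmonic outside $\{i\}$.

**Proof of Theorem 1.** We may assume that $S=\operatorname{supp}t$ is nonempty. Form the functions $f_i$, $i\in S$, at the allocation $b+t$. Using $x^i$ as a test vector for $b+s$ gives

$$c_i(b+s)\le c_i(b+t)+\langle s-t,f_i\rangle.$$

So $\langle s,f_i\rangle\ge\langle t,f_i\rangle$ for all $i\in S$.

By (4), each $f_\lambda$ is subharmonic outside $\operatorname{supp}\lambda$. By Lemma 10, some $f_\lambda$ equals its maximum $M$ on all of $S$. We have $M>0$, since $f_i\ge0$ and $f_i(i)=1$. Then

$$M|t|=\langle t,f_\lambda\rangle\le\langle s,f_\lambda\rangle\le M|s|.\qquad\square$$

**Proof of Theorem 2.** (i) Let $s$ be feasible with $|s|=H(d)$. The program defining $H(d)$ is convex and strictly feasible, and $s\neq0$. By (3), its optimality conditions give multipliers $\lambda_i\ge0$ that vanish unless $c_i(s)=d_i$. The function $f=\sum_i\lambda_if_i$, formed at $s$, is at most $1$ everywhere and equals $1$ on $\operatorname{supp}s$.

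Suppose $s_v>0$ and $\lambda_v=0$. Then (4) gives $(Lf)(v)\le-2s_v<0$, which is impossible at a maximizer of $f$. So every pulled arm has $c_v(s)=d_v$, and $s$ is frugal.

Any feasible frugal allocation is supported on $W=\{i:d_i>0\}$. It satisfies $g_i\le1/d_i$ on $W$, with equality on its support. These are the optimality conditions for maximizing $F(t)-\sum_{i\in W}t_i/d_i$ over allocations on $W$. Strict concavity gives uniqueness. Theorem 1 shows that the price is at most $1$, and $t^d$ shows that it is at least $1$.

(ii) Let $y'>y$ and $t=t^{y\mathbf 1_S}$. Let $\sigma$ maximize $F(t+\sigma)-|\sigma|/y'$ over allocations on $S$. A maximizer exists because $F$ grows logarithmically. Then $g_i(t+\sigma)\le1/y'$ on $S$, with equality on $\operatorname{supp}\sigma$, and $\sigma\ne0$. By (3),

$$U(v):=g_v(t)-g_v(t+\sigma)=\int_0^1\sum_j\sigma_j(\Gamma_{t+z\sigma})_{vj}^2\,dz .$$

By (4), $U$ is subharmonic outside $\operatorname{supp}\sigma$. On $\operatorname{supp}\sigma$ it is at most $1/y-1/y'$, so this bound holds everywhere. If $t_i>0$, then $g_i(t)=1/y$, and hence $g_i(t+\sigma)\ge1/y'$. Thus $t+\sigma$ is feasible and frugal for $y'\mathbf 1_S$. By (i), it equals $t^{y'\mathbf 1_S}$.

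(iii) The maximizer $t$ satisfies $g_i(t)\le\nu$ on $S$ for some $\nu>0$, with equality on its support. So $t=t^d$ for $d=\nu^{-1}\mathbf 1_S$, and $H(d)=T$. Any allocation of cost $T$ with $\max_{i\in S}g_i\le\nu$ is feasible for $d$, and so equals $t$ by (i). □

## C Proofs for Sequential Pull Rules

We interpolate each unit pull linearly in time. In a $d$-run, $c_i\le d_i$ then holds throughout each pull of arm $i$. We may assume $T\ge1$, so that $d\ne0$.

**Proof of Theorem 3(i).** Let $s$ be optimal for $(1+\eta)d$, and set

$$\Phi(t)=|s|-s^\top\Gamma_{t+s}s,\qquad u=\Gamma_{t+s}s .$$

Since $V_s\mathbf 1=s$, we have $\Phi(0)=0$. Also $\Phi\le|s|$ and $\partial_i\Phi=u_i^2$. For $t\ne0$, the resolvent identity and (2) give

$$g_i(t)-g_i(t+s)=\sum_v(\Gamma_t)_{iv}\,s_v\,(\Gamma_{t+s})_{vi}\le g_i(t)\,u_i .$$

While arm $i$ is being pulled, it follows that

$$u_i\ge1-\frac{c_i(t)}{c_i(t+s)}\ge\frac{\eta}{1+\eta}.$$

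Integrating along the run gives $T\eta^2/(1+\eta)^2\le|s|$. □

**Proof of Theorem 3(ii).** Put $m=H(d)$, $s=t^d+(m/K)\mathbf 1$ and $b=s/(2K)$. Then $|s|=2m$, $|b|=m/K$ and $c_i(s)\ge d_i+m/K$.

*Grouping the arms.* Let $a_i=\sum_vs_v(\Gamma_s)_{iv}^2$. Since $\Gamma_ss=\mathbf 1$, Cauchy–Schwarz and (2) give

$$\frac1{2m}\le a_i\le g_i(s)\le\frac Km .$$

So the arms split into at most $1+\log_2(2K)$ classes of the form $W=\{i:A\le a_i<2A\}$.

Diagonalizing $\operatorname{diag}(s)^{-1/2}L\operatorname{diag}(s)^{-1/2}$ writes $z\mapsto g_i(s/z)$ as a nonnegative combination of functions $z/(1+\lambda z)$ with $\lambda\ge0$. It is therefore concave. Its derivative at $z=1$ is $a_i$, so

$$g_i(s/z)\le g_i(s)+a_i(z-1)\qquad(z>0). \tag{5}$$

*Counting the pulls in one class.* Fix a class $W$, and let $\tau$ count the pulls of its arms. For $x\ge-A/2$ define

$$Z(x)=\max_{\sigma\ge0,\ \operatorname{supp}\sigma\subseteq W}\Big\{F(b+\sigma)-F(b)-\sum_i\sigma_i\big(g_i(s)+x\big)\Big\}.$$

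On $W$ we have $g_i(s)+x\ge A/2$, so a maximizer $\sigma^x$ exists. The function $Z$ is convex, and $-|\sigma^x|$ is a subgradient at $x$.

Replay only the pulls in $W$, in their original order, starting from $b$. By monotonicity and (2), during each pull of $i$ we have $c_i\le d_i+|b|\le c_i(s)$. Integrating $\partial_iF=g_i$ gives $F(b+\tau)-F(b)\ge\sum_i\tau_ig_i(s)$. Thus $Z(-A/2)\ge A|\tau|/2$.

On $\operatorname{supp}\sigma^x$ we have $g_i(b+\sigma^x)=g_i(s)+x$. We now apply (5) three times.

- With $z=1/2$, we get $g_i(b+2s)\le g_i(s)+x$ on $W$. Theorem 1 gives $|\sigma^x|\le2|s|$.
- For $x\ge0$ and $z=1+x/(2A)$, the same argument gives $|\sigma^x|\le|s|/z$.
- With $z=2K$, we get $g_i(b)<g_i(s)+4KA$ on $W$. Hence $Z(4KA)=0$.

Therefore

$$\frac{A|\tau|}2\le\int_{-A/2}^{4KA}|\sigma^x|\,dx\le A|s|+2A|s|\log(1+2K).$$

Summing over the classes, and using $K\ge2$,

$$T\le2m\big(2+4\log(1+2K)\big)\big(1+\log_2(2K)\big)\le13\,m\log_2^2(2K).\qquad\square$$

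**Proof of Theorem 3(iii).** Fix $J\ge1$, and put $D=4^J$ and $\rho=16$. Join $D$ paths at a common center. Each path has vertices at distances $p_j=2^{j-J}$ from the center, for $j=1,\dots,J$. The weight of an edge is the reciprocal of its length. Then $K=1+JD\le8^J$. Give the center threshold $0$, and a vertex at distance $p$ threshold $16/p+4$.

Put $16D$ pulls at the center and $16$ at each leaf. For a vertex at distance $p$, discard from (1) all terms that belong to the other paths. The series and parallel laws bound its count below by

$$16\Big(\frac1{p+1/D}+\frac1{2-p}\Big)\ge\frac{16}p-\frac{16}{Dp^2}+8\ge\frac{16}p+4,$$

since $Dp^2\ge4$. Hence $H(d)\le32D$.

Now, for $j=1,\dots,J$ in turn, pull each vertex at distance $p_j$ three times. To bound the count of the pulled vertex, use the test vector equal to $\min(p/p_j,1)$ on its own path and $0$ elsewhere. This gives

$$c_i\le\frac{16}{p_j}+3\sum_{l\le j}4^{l-j}\le\frac{16}{p_j}+4 .$$

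So this is a $d$-run, and its length is $3JD\ge\frac{3J}{32}H(d)\ge\frac1{32}\log_2(K)H(d)$. □

**Proof of Theorem 4.** The lower bound holds by the definition of $H$. For the upper bound, put $D=y+k$, $m=H(D\mathbf 1_S)\ge D$, $M=\lceil m\rceil$ and $n_0=\lceil8m/\sqrt k\rceil$. Let the rule run forever. Write $t^n$ for the allocation after $n$ pulls, and $\ell_n=\min_{i\in S}c_i(t^n)$.

*A rough bound.* The first $n+1$ pulls form an $(\ell_n+1)\mathbf 1_S$-run. If $2(\ell_n+1)\le D$, Theorem 3(i) with $\eta=1$ gives $n+1\le8m(\ell_n+1)/D$. So in all cases

$$\ell_n+1\ge\min\Big\{\frac D2,\ \frac{(n+1)D}{8m}\Big\}.$$

For $n\ge n_0$ the right side is at least $2$, so $\ell_n$ is at least half of it. Hence

$$\sum_{n=n_0}^{n_0+M-1}\ell_n^{-2}\le\frac{16M}{D^2}+\frac{256m^2}{n_0D^2}\le\frac{48m\sqrt k}{D^2}. \tag{6}$$

*Comparison with optimal designs.* Put $b=t^{n_0}$. For each integer $j\ge0$, let $\sigma^j$ maximize $F(b+\sigma)$ over allocations on $S$ of cost $j$. Let $\nu_j=\max_{i\in S}g_i(b+\sigma^j)$. This maximum is attained at every point of $\operatorname{supp}\sigma^j$, so concavity gives

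$$F(b+\sigma^{j+1})-F(b+\sigma^j)\le\nu_j .$$

We claim that $\nu_j\le\max_{i\in S}g_i(b+s)$ whenever $|s|\le j$. If not, then $s\ne0$, and $\max_{i\in S}g_i(b+\theta s)<\nu_j$ for some $\theta<1$. Theorem 1 would give $j\le\theta|s|<j$. Two choices of $s$ in the claim show that

$$\nu_j\le1/\ell_{n_0+j}\ \text{ for all }j,\qquad \nu_j\le1/D\ \text{ for }j\ge M .$$

*Conclusion.* Suppose $N>n_0+M$. The matrix determinant lemma gives

$$\sum_{n=n_0}^{N-1}\log(1+1/\ell_n)=F(t^N)-F(b)\le\sum_{j=0}^{N-n_0-1}\nu_j .$$

On the first $M$ terms, use $1/\ell-\log(1+1/\ell)\le1/(2\ell^2)$. On the other terms $\ell_n<y$, so

$$\log(1+1/\ell_n)-\frac1D\ge\frac1{y+1/2}-\frac1D\ge\frac{7k}{8D^2}.$$

With (6), this yields $N-n_0-M\le28m/\sqrt k$, which also holds trivially if $N\le n_0+M$. Finally $m/\sqrt k\ge2$, so $n_0+M\le m+9m/\sqrt k$. □

## D Proofs for the Graph-Feedback Model

**Proof of Theorem 5.** Let $t$ be frugal and $s$ feasible for $d$. Put $U_a=N_G^+(a)\cap\operatorname{supp}t$. Since $N_i(s)\ge N_i(t)>0$ on $\operatorname{supp}t$,

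$$|t|\le\sum_{i:\,t_i>0}t_i\frac{N_i(s)}{N_i(t)}=\sum_as_a\sum_{i\in U_a}\frac{t_i}{N_i(t)} .$$

Give each $i\in U_a$ an independent exponential clock of rate $t_i$. The vertices that ring before all their neighbors in $U_a$ form an independent set. Vertex $i$ belongs to it with probability at least $t_i/N_i(t)$. So each inner sum is at most $\alpha_{\mathrm{loc}}(G)$.

Conversely, let $I\subseteq N_G^+(a)$ be independent, and take $d=\mathbf 1_I$. Then $\mathbf 1_I$ is frugal and $e_a$ is feasible. □

**Proof of Proposition 6.** Suppose the success probability is at least $0.9$ on every such instance. Give leaf $1$ mean $0.1$, the other leaves mean $0$, and the center mean $-B$, where $B>0$. The center observes every arm, so $H_{\mathrm{GF}}=100$.

After its first pull, the algorithm pulls only arms that maximize the empirical means or one of its Thompson draws. Within $(K-2)/20$ rounds, these involve boundedly many Gaussian variables with variances bounded independently of $B$. So for large $B$, the center is pulled again in that time with probability at most $0.05$.

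By averaging, some leaf $j\ne1$ is pulled in that time with probability at most $0.05$. Hence, with probability at least $0.8$, the algorithm returns leaf $1$ having observed $j$ exactly once.

Raise the mean of $j$ to $0.2$. This makes $j$ the best arm and keeps $H_{\mathrm{GF}}=100$. The law of its first observation changes by at most $0.2/\sqrt{2\pi}<0.08$ in total variation. So leaf $1$ is still returned with probability at least $0.72$, a contradiction. □

## E Proofs for the Kernel Model

**Proof of Theorem 7.** (i) Let $x$ be a minimizer in (1), and let $v\ne i$. Stationarity and diagonal dominance give

$$|x_v|\le\frac{\sum_{w\ne v}|(K_G)_{vw}|\,|x_w|}{\sum_{w\ne v}|(K_G)_{vw}|}.$$

By Jensen's inequality, $x^2$ is subharmonic outside $\{i\}$ on the connected graph with weights $|(K_G)_{vw}|$. The proof of Theorem 1 now applies unchanged, so the price is at most $1$. For $d=(c_i(0)+1)e_i$, the allocation $e_i$ is both feasible and frugal, so the price is $1$.

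(ii) Put $w_v=h_v^2$. Let $c'$ be the count (1) for the graph with weights $-(K_G)_{uv}h_uh_v$. The substitution $x_v=h_vz_v$ gives

$$c_i(t)=c_i'(w\circ t)/w_i,$$

where $\circ$ is the entrywise product. If $t$ is frugal and $s$ is feasible, Theorem 1 gives $\langle w,t\rangle\le\langle w,s\rangle$. This proves the upper bound.

For the lower bound, let $i$ minimize $w$ and $j$ maximize it, and take $d=ye_i$. The allocation $ye_i$ is frugal. By the series law, $c_i'(ze_j)=(1/z+R)^{-1}$, where $R$ is the effective resistance between $i$ and $j$ after the weights are multiplied by $\rho$. For small $y$ this gives

$$H(d)\le\frac{w_iy}{w_j(1-Rw_iy)} .$$

Letting $y\to0$ shows that the price is at least $w_j/w_i$. For the normalized Laplacian, $h_v=\sqrt{\deg(v)}$. □

## F Proofs for Best-Arm Identification

**Proof of Corollary 8.** Given $S_r$, the allocation $t$ of phase $r$ does not depend on that phase's rewards. So the noise in $\widehat\mu_i$ is sub-Gaussian with variance proxy $(\Gamma_t\operatorname{diag}(t)\Gamma_t)_{ii}\le g_i(t)$. Its absolute value exceeds $\sqrt{\beta_rg_i(t)}$ with probability at most $\delta/(2Kr^2)$. By Cauchy–Schwarz, the bias satisfies

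$$|e_i^\top\Gamma_tL\mu|\le\sqrt{(\Gamma_tL\Gamma_t)_{ii}}\,\sqrt\rho\,\varepsilon\le\sqrt{\beta_rg_i(t)} .$$

A union bound gives $|\widehat\mu_i-\mu_i|\le2^{-r}$ for all $r$ and all $i\in S_r$, with probability at least $1-\delta$. On this event $a^\star$ is never removed, and $S_r\subseteq B_r$ for every $r$.

Apply Theorem 4 with $k=2\sqrt{\beta_r}\ge4$, and use $H_{\beta\rho}(\beta d)=\beta H_\rho(d)$. This gives the stated bound. The limit follows from the same two facts and $H(d+y\mathbf 1)\le H(d)+Ky$. □

**Proof of Proposition 9.** We may assume $I(t)<\infty$. Let $S=\operatorname{supp}t\setminus\{a^\star\}$. For $i\in S$, the minimizers defining $I_i(t)$ form a nonempty compact set, since $G$ is connected and $t\neq0$. Choose one, $x$, with the least $\|x\|_G$, and put $f_i=x^2/2$.

For $v\notin\{i,a^\star\}$, let $m_v$ be the weighted mean of $x$ over the neighbors of $v$. If $|x_v|>|m_v|$, replacing $x_v$ by $m_v$ would lower $\|x\|_G$ without raising the objective. So $|x_v|\le|m_v|$. By Jensen's inequality, $f_i$ is subharmonic outside $\{i,a^\star\}$.

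Every probability vector $\lambda$ on $S$ satisfies

$$I(t)=\langle t,f_\lambda\rangle,\qquad I(s)\le\langle s,f_\lambda\rangle\le|t|\max f_\lambda .$$

If $a^\star$ maximizes some $f_\lambda$, then $I(t)\ge\beta|t|\max f_\lambda\ge\beta I(s)$. Otherwise, by Lemma 10(i), every $f_\lambda$ attains its maximum on $\operatorname{supp}\lambda$. Lemma 10(ii) then gives a $\lambda$ for which all of $S$ maximizes $f_\lambda$. Hence $I(t)\ge(1-\beta)|t|\max f_\lambda\ge(1-\beta)I(s)$. □
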